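# The Price of Training a Transformer in a Causal Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular explanation of in-context learning is that a transformer fine-tunes an internal model during inference. The TinT construction of Panigrahi et al. (2023) shows that the internal model can itself be a transformer of comparable width. However, TinT uses bidirectional attention, whereas most deployed language models are causal. We determine what the causal mask costs. Let the internal model have $L$ layers and width $D$, and measure a simulator by its total attention dimension, usually depth times width. With bidirectional attention, size $O(LD)$ suffices to simulate true gradient steps to arbitrary accuracy. With causal attention, one step on a long context takes size $\Theta(L^2D^3)$, so running a separate copy of the model for every parameter is optimal. If the updated model revisits its $T$ training tokens, to continue the text or take a second step, the cost is $\Theta(T)$ even for an internal model of constant size. The lower bounds are unconditional. They hold for real-valued simulators of any depth and MLP size, for almost every choice of internal weights, and on every open set of inputs.

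## 1 Introduction

Transformers can learn from their context without parameter updates. Several constructions attribute this to a *simulator* that runs gradient descent on an *auxiliary* model (Akyürek et al., 2023; von Oswald et al., 2023; Giannou et al., 2023). Panigrahi et al. (2023) made the idea concrete at scale: their simulator TinT fine-tunes a pre-trained transformer while being only a few times wider. They raised the possibility that existing language models do likewise as they read from left to right, which would matter for interpretability and alignment.

TinT, however, lets training tokens attend to later tokens. The reason given is that a token needs access to its label. That obstacle alone is mild, since a loss can be computed one position later. The main question is whether a causal simulator can replace *backpropagation*, which sends information from later tokens to earlier ones. A causal simulator can reread its whole context in every layer, so a deep one might conceivably do so cheaply.

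We prove that it cannot, and we find the optimal cost. Below, $S$ is the simulator's size and $\rho-3$ is the number of pause or chain-of-thought tokens it uses.

> **Causal simulators have no cheap gradients.**
>
> **Theorem 1.1.** Consider an auxiliary transformer with $L$ layers and width $D$, trained on $T\ge3$ tokens with learning rate $\eta\in(0,1)$. For Lebesgue-almost every choice of its weights, the following hold on every nonempty bounded open set of inputs.
>
> **(a) One step, fresh test token.** If $7\le L\le D$ and $D\ge60$, every causal simulator has
> $$S=\Omega\big(\min\{L^2D^3,\ (T/\rho)^{1/3}\}\big).$$
> Size $O(L^2D^3)$ suffices for every $T$.
>
> **(b) One step followed by continuing the context, or two steps.** If $L\ge4$ and $D\ge8$, every causal simulator has $\rho S\ge T/56$. Size $O(TD)$ suffices.
>
> **(c) Bidirectional attention.** Size $O(LD)$ suffices for all three tasks and every $T$.
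>
> The implied constants are absolute. The upper bounds hold for all weights and use no extra tokens.

The auxiliary model has $P=\Theta(LD^2)$ parameters and size $LD$. On long contexts, the mask therefore multiplies the cost of one step by $\Theta(P)$. A dense causal simulator of depth $O(L)$ then needs $\Omega(P^3)$ parameters. Part (b) covers the setting that motivates TinT, in which a model trains on the beginning of a text and then continues it.

The paper is organized as follows.

1. Section 2 defines the tasks and the simulators.
2. Section 3 describes the Hessian of a causal simulator, and shows that one hard choice of weights makes almost all weights hard.
3. Section 4 proves the lower bound in (b) by counting dimensions.
4. Section 5 proves the lower bound in (a), and an $\Omega(LD^2)$ bound at inverse-polynomial accuracy for smooth simulators.
5. Section 6 gives the constructions.

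Technical lemmas are proved in the appendix.

## 2 Design Considerations

### 2.1 Auxiliary model and input structure

**Definition 2.1 (Auxiliary model).** Starting from tokens $h_t=e_t\in\mathbb R^D$, each of $L$ layers performs
$$h_t\leftarrow h_t+W_O\sum_{s\le t}\operatorname{softmax}_s\big(\langle W_Qh_t,W_Kh_s\rangle\big)W_Vh_s,$$
$$h_t\leftarrow h_t+W_3\big(\sigma(W_1h_t)\odot W_2h_t\big).$$
All matrices are $D\times D$, and $\sigma$ is GELU or SiLU. The output $f_\theta$ is the first coordinate at the last position, where $\theta\in\mathbb R^P$ and $P=7LD^2$.

**Definition 2.2 (Tasks).** Given training tokens $\xi=(e_1,\dots,e_T)$ and a label $y\in\mathbb R$, gradient descent on the squared loss gives
$$\theta_0=\theta,\qquad \theta_{i+1}=\theta_i+\eta\big(y-f_{\theta_i}(\xi)\big)\nabla f_{\theta_i}(\xi).$$
For a test token $e'$, define
$$F^{\rm fresh}=f_{\theta_1}(e'),\qquad F^{\rm cont}=f_{\theta_1}(\xi,e'),\qquad F^{\rm two}=f_{\theta_2}(e').$$

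Each task is real analytic in the weights and inputs jointly. The simulator receives the sequence $e_1,\dots,e_T,y,e'$.

### 2.2 Simulators and their size

Call a function *tame* if it is definable in the real field expanded by all total Pfaffian functions. This structure is o-minimal (Wilkie, 1999). Any finite composition of arithmetic, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$ is tame. This includes the usual MLPs and normalization layers, of any size.

**Definition 2.3 (Simulator).** A simulator is a nonempty sequence of softmax attention heads of dimensions $d_1,d_2,\dots$. The *state* of a position consists of its token and all head outputs it has received so far. Each head forms its queries, keys and values by token-wise maps of the states. A final map of the last state gives the output $G_w$. These maps may depend on the position, and are tame jointly in the state and a finite vector $w$ of weights.

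The simulator may append a fixed number $\rho-3$ of *scratch tokens*, each such a function of the preceding position's final state. Its *size* is $S=\sum_h d_h$. It is *causal* if every head has the causal mask, and *bidirectional* if unmasked heads are also allowed.

For a standard transformer, $S$ is depth times width, and the key-value cache holds $2S$ numbers per token. Each pass of a looped transformer counts separately.

**Definition 2.4 (Simulation).** A simulator *simulates* $F$ on a set $\mathcal O$ if $\inf_w\sup_{\mathcal O}|G_w-F|=0$.

Thus accuracy may be improved by changing weights, as in TinT's finite-difference modules. The simulator may depend arbitrarily on $\theta,\eta,T$ and $\mathcal O$.

## 3 The Hessian of a Causal Simulator

Call $x=(e_1,\dots,e_{T-1})$ the *prefix* and $c=(e_T,y,e')$ the *suffix*. Including scratch tokens, there are $\rho$ suffix positions. The *cache* consists of the keys and values at prefix positions. By causality, it depends on $x$ alone.

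The following lemma says that, to second order, the suffix might as well have chosen all its queries in advance. Adaptivity contributes only a term of low rank, whatever the depth.

**Lemma 3.1.** Consider a causal simulator with $C^2$ token-wise maps. Let $h$ range over pairs of a suffix position and a head. For every $x_0,c$ there are $q_h\in\mathbb R^{d_h}$, $\mu_h\in\mathbb R^{d_h+1}$ and a matrix $R$ of rank at most $4\rho S$ such that
$$\nabla_x^2G(x_0,c)=\nabla_x^2\Big[\sum_h\sum_{t<T}e^{\langle q_h,k_t^h(x)\rangle}\big\langle\mu_h,(1,v_t^h(x))\big\rangle\Big]_{x=x_0}+R.\tag{1}$$
For general tame maps and fixed $w,c$, the cache and output are $C^2$ near almost every $x_0$, and (1) holds there.

Fix matrices $A,B$ whose columns are directions in prefix space, and write $H[F]=B^\top(\nabla_x^2F)A$. Our hard prefixes have the form $x(a,b)$, with $a$ and $b$ entering different tokens. Taking $A=\partial x/\partial a$ and $B=\partial x/\partial b$ at a base point makes $H[F]$ the mixed Hessian $\partial_b\partial_aF$ there.

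**Definition 3.2 (Identity).** A *shape* specifies $T$, $\rho$ and the head dimensions. An *identity* for a shape is a polynomial $\Phi$ in $Q$ matrices such that
$$\Phi(B^\top\Gamma_1A,\dots,B^\top\Gamma_QA)=0$$
whenever $\Gamma_1,\dots,\Gamma_Q$ have the form (1) with a common cache and base point.

**Lemma 3.3 (One witness suffices).** Let $F_\theta$ be one of the three tasks. Suppose that an identity for some shape is nonzero on $\big(H[F_{\theta^*}](x,c_i)\big)_{i\le Q}$ for one choice of $\theta^*,x,c_1,\dots,c_Q$. Then for almost every $\theta$, no causal simulator of that shape simulates $F_\theta$ on any nonempty open set.

There are countably many shapes, so a single null set of weights serves for all of them.

## 4 Revisiting the Context

When the updated model revisits the context, the label changes the attention score of every pair of earlier tokens. This produces order $T^2$ independent exponentials. In contrast, (1) contains only $O(\rho ST)$ numbers that depend on the label.

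**Lemma 4.1.** Let $L\ge4$, $D\ge8$, $n=\lfloor(T-1)/2\rfloor$ and $n_0=T-1-2n$. For each of $F^{\rm cont}$ and $F^{\rm two}$ there are weights, tokens $e_T,e'$, and a prefix $x(a,b)$ with $a,b\in(0,\infty)^n$ entering different tokens, such that
$$F=\phi(\tau)+\chi(\tau)\Psi,\qquad \Psi=\sum_{j=1}^n\frac j{Z_j},\qquad Z_j=n_0+j+\sum_{i=1}^ne^{\tau a_ib_j}.$$
Here $\tau=\eta y$, $\phi$ does not depend on $a,b$, and $\chi$ is a nonzero monomial.

*Proof of the lower bound in Theorem 1.1(b).* Since $n\ge T/4$, it suffices to exclude shapes with $14\rho S<n$.

**The simulator satisfies an identity.** By (1), the $n\times n$ matrix $H[G]$ is a fixed polynomial in two groups of numbers. The first group consists of the cache and its first two derivatives. It has some size $J$ and is common to all suffixes. The second group consists of the exponentials $e^{\langle q_h,k_t^h\rangle}$, the vectors $q_h,\mu_h$, and two $n\times4\rho S$ factors of $B^\top RA$. Its size is at most
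$$\rho S(T-1+3+8n)\le14n\rho S<n^2.$$
For $Q=J+1$ suffixes, we have $Qn^2$ polynomials in fewer than $Qn^2$ variables. They are algebraically dependent, so there is a nonzero identity $\Phi$.

**The target violates it.** Choose $a,b$ so that the $n^2$ products $a_ib_j$ are linearly independent over $\mathbb Q$. The functions $E_{ij}=e^{\tau a_ib_j}$ are then algebraically independent over $\mathbb C(\tau)$, because distinct monomials in them have distinct growth rates. Differentiation gives
$$\partial_{b_j}\partial_{a_i}\Psi=-\frac{j\tau E_{ij}}{Z_j^2}\Big(1+\tau a_ib_j-\frac{2\tau b_j}{Z_j}\sum_{i'}a_{i'}E_{i'j}\Big).$$
Regard these expressions as $n^2$ rational functions of $E$ over $\mathbb C(\tau)$. Their Jacobian at $E=0$ is diagonal with nonzero entries, so they are also algebraically independent.

Hence the matrices $H[F]$, as $y$ varies, are Zariski dense in $\mathbb C^{n\times n}$. The nonzero polynomial $\Phi$ cannot vanish on all $Q$-tuples from a Zariski dense set. Lemma 3.3 completes the proof. ∎

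## 5 A Single Gradient Step

For a fresh test token, the required size stops growing with $T$, so a different argument is needed. We place $b$ in the last $n$ prefix tokens and $a$ before them. Only those last $n$ tokens can precompute anything involving both $a$ and $b$.

### 5.1 The tight bound

**Definition 5.1.** A family of complex matrices $(H_c)$ is *$(m,r)$-compressible* if there are matrices $M_1,\dots,M_m$ and a matrix $V$ with $m$ rows such that each member can be written as
$$H_c=\sum_{i=1}^m\zeta_{c,i}M_i+Y_cV+R_c,\qquad \operatorname{rank}R_c\le r.\tag{2}$$

**Lemma 5.2.** Suppose that the columns of $B$ are supported on the last $n$ prefix tokens. If the matrices $\Gamma_c$ have the form (1) with a common cache and base point, then $(B^\top\Gamma_cA)$ is $(2nS,4\rho S)$-compressible.

*Proof.* Write $x=x_0+Aa+Bb$. In the bracket in (1), terms from earlier positions do not depend on $b$. The remaining terms sum to $\psi_c(U)$, where $U\in\mathbb R^{2nS}$ is the cache of the last $n$ positions. By the chain rule,
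$$\partial_b\partial_a\psi_c(U)=\sum_i(\partial_i\psi_c)\,\partial_b\partial_aU_i+(\partial_bU)^\top(\nabla^2\psi_c)\,\partial_aU.$$
Take $M_i=\partial_b\partial_aU_i$ and $V=\partial_aU$. ∎

We next give a family that is not even a limit of compressible families. For $\alpha\in\mathbb R^n$ and $\kappa\in[K]$, define a linear map $E_\kappa(\alpha):\mathbb C^{n\times K}\to\mathbb C^n$ by
$$(E_\kappa(\alpha)a)_j=\alpha_ja_{j\kappa}.$$
Let $\omega_j$ be the logarithm of the $j$th prime, and put $\alpha^{(\tau)}=(e^{\tau\omega_j})_{j\le n}$.

**Lemma 5.3 (Rigidity).** If $2m+2K^2r<nK$, then for some $Q$ there is a polynomial that vanishes on all $(m,r)$-compressible families of $QK$ matrices, but not on $\big(E_\kappa(\alpha^{(\tau)})\big)_{\tau\in[Q],\kappa\in[K]}$.

A gradient step produces these matrices with $K=\Theta(L^2D^3)$. The test token selects one of $\Theta(LD^2)$ parameters. The last training token selects one of $\Theta(LD)$ channels through which that parameter affects the loss. Neither choice is known when the prefix is processed.

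**Lemma 5.4.** Let $\lambda,d,n$ be positive integers with $4\lambda+3\le L$ and $9d+6\lambda+12\le D$. Put $K=\lambda^2d^3$ and let $T\ge4nK$. There are weights $\theta^*$, prefixes $x_\gamma(a,b)$ and suffixes $c(\kappa,\tau,\gamma,y)$ with the following properties.

The variables $b\in\mathbb R^{n\times d}$ enter only the last $n$ prefix tokens, and $a\in\mathbb R^{n\times d\times K}$ enter only earlier ones. At the base point $a=0$, $b_{jg}=1/(d+1)$, the matrices $A,B$ do not depend on $\gamma$, and
$$\lim_{\gamma\to\infty}\lim_{y\to0}\frac{\lambda^2d^2}{\eta y}\,\partial_b\partial_aF^{\rm fresh}
=\partial_b\partial_a\sum_{j=1}^n\operatorname{softmax}_j(\tau\omega)\sum_{g=1}^db_{jg}a_{jg\kappa}.\tag{3}$$

*Proof of the lower bound in Theorem 1.1(a).* Apply Lemma 5.4 with $n=2\rho K^2$, which is possible when $T\ge8\rho K^3$. Keep only the variables with $g=1$. The right side of (3) is then a positive multiple of $E_\kappa(\alpha^{(\tau)})$.

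Suppose that $S<K/8$. With $m=2nS$ and $r=4\rho S$, we have $2m+2K^2r=8nS<nK$. By continuity, for some large $\gamma$ and small $y$, the polynomial of Lemma 5.3 is nonzero on suitable scalar multiples of the matrices $H[F^{\rm fresh}]$. Scaling individual matrices preserves compressibility. By Lemma 5.2, the polynomial composed with these scalings is an identity. Lemma 3.3 therefore excludes this shape, and $S\ge K/8$.

It remains to choose $K$. All $\lambda\le\lceil L/24\rceil$ and $d\le\lfloor D/20\rfloor$ satisfy the depth and width conditions. Start at $\lambda=d=1$ and increase them one at a time while $K\le\frac12(T/\rho)^{1/3}$. Each increase multiplies $K$ by at most $8$, so we reach $K=\Omega(\min\{L^2D^3,(T/\rho)^{1/3}\})$. If $T<8\rho$, the claim follows from $S\ge1$. ∎

### 5.2 Inverse-polynomial accuracy

The tight bound concerns arbitrarily accurate simulation. For smooth simulators, even inverse-polynomial accuracy requires a cache of order $P$ *per token*.

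**Theorem 5.5.** Fix $L\ge7$ and $\eta$. There are an absolute constant $c_0>0$ and $C=C(L,\eta)$ such that, for every $D\ge\max\{L,60\}$, some weights and some $T=O(L^3D^4)$ have the following property.

Consider a causal simulator of size $S<c_0LD^2$, with $C^3$ token-wise maps and no scratch tokens. Suppose the third partial derivatives of its output are bounded by $\Theta\ge1$ on inputs with entries in $[-D^C,D^C]$. Then its error for $F^{\rm fresh}$ on some such input is at least $D^{-C}\Theta^{-2}$.

For instance, $\Theta=D^{O(1)}$ for a GELU transformer of constant depth with polynomially bounded width and weights.

**Remark 5.6 (Stop gradients).** TinT omits derivatives through attention scores. These derivatives vanish in every gradient step used in Lemmas 4.1 and 5.4, and the modified tasks remain analytic and tame. All our lower bounds therefore also hold for this update rule.

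## 6 Constructions

**One step with causal attention.** Run $P+1$ copies of the auxiliary model. One uses $\theta$, and each of the others has one parameter increased by $\delta$. This takes size $(P+1)LD$. A uniform head of dimension $P+2$ passes their outputs and the label to the last position, with all other positions supplying zero values. That position forms the finite-difference gradient and evaluates the updated model on $e'$. The error tends to zero with $\delta$, uniformly on bounded sets. The total size is $O(L^2D^3)$.

**Any task with causal attention.** In one uniform head of dimension $(T+2)D$, each position writes its token in its own block. The last position recovers the input and evaluates the task.

These give the upper bounds in Theorem 1.1(a) and (b). Part (c) follows from the next result, proved in Appendix E.

**Proposition 6.1.** A bidirectional simulator of size $O(N^2LD)$ simulates both $f_{\theta_N}(e')$ and $f_{\theta_N}(\xi,e')$ on bounded sets, for every $T$.

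This construction includes the query and key gradients. Its token-wise maps use only arithmetic, $\exp$, $\sigma$ and $\sigma'$.

## 7 Related Work

**Gradient-based in-context learning:** The closest work is Panigrahi et al. (2023), which gives a bidirectional construction with approximate gradients and no lower bound. We borrow its use of finite differences. We also use the representation of updated weights by linear attention (Irie et al., 2022). Our causal one-step construction is a finite-difference version of forward-mode differentiation, as in real-time recurrent learning (Williams and Zipser, 1989). Unlike a recurrent learner, our simulators retain access to the entire past. Ding et al. (2024) compare causal and prefix masks for a particular linear-regression construction.

**Transformer lower bounds:** Chen et al. (2024) prove a size bound of $T^{2^{-4\ell}}$ for depth-$\ell$ decoders on a composition task, and separate decoders from encoders. Our bounds do not weaken with depth, and they are tight. Their model has finite precision, so neither result implies the other. Dooley et al. (2026) use real geometry to bound the VC dimension of real-valued transformers with a fixed number of parameters. Saha et al. (2026) bound the time needed to evaluate a transformer. Summarizing a prefix by partial softmax sums is standard (Sanford et al., 2023).

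**Algebraic complexity:** For arithmetic circuits, a gradient costs only a constant multiple of the function (Baur and Strassen, 1983). Theorem 1.1 shows how the causal mask breaks this principle. Bounding communication by the rank of a mixed Hessian is due to Abelson (1980); see Blanc et al. (2026) for recent developments. The three-part input in Section 5 resembles the multiphase problem of Pătraşcu (2010). Dimension counting and algebraic independence are familiar tools for matrix rigidity (Valiant, 1977; Lokam, 2000).

## 8 Discussion

Bidirectional attention is essential to the efficiency of faithful internal fine-tuning. A causal transformer of fixed size cannot fine-tune even a tiny generic transformer on arbitrarily long contexts and then continue them. It would need a number of scratch tokens linear in the context length.

The results have limits. The tight bounds concern real inputs and arbitrary accuracy, and Theorem 5.5 assumes smoothness. We do not exclude a rough imitation of fine-tuning on natural text. We prove the one-step bound tight only for very long contexts, $T\ge\rho L^6D^9$. Finally, our auxiliary models have one head per layer and no normalization, although simulators have neither restriction.

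## Overview of the Appendix

Appendix A proves the lemmas of Section 3, and Appendix B proves the rigidity lemma. Appendix C constructs the hard auxiliary models. Appendix D proves Theorem 5.5, and Appendix E gives the bidirectional simulator.

## A Hessians and Limits

We use the following standard facts (van den Dries, 1998). Semialgebraic functions are tame, and tameness is preserved by first-order definitions.

- **(O1)** The domain of a tame function has a finite partition into tame $C^2$ submanifolds, on each of which the function is $C^2$.
- **(O2)** The boundary of a tame set has measure zero.
- **(O3)** For a tame family of functions of one variable, there is $N$ such that each domain splits into at most $N$ points and intervals, with the function $C^1$ and monotone on each interval.
- **(O4)** A semialgebraic family of nonempty sets has a semialgebraic choice function.

**Lemma A.1.** Let $g_w$ be a tame family of functions on a bounded open box. If $g_{w_\nu}\to0$ in measure, then its first and second partial derivatives also tend to zero in measure.

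*Proof.* By (O3), the integral of $|\partial_ig_w|$ over $\{|g_w|\le\delta\}$ is at most $2N\delta$ on every line parallel to axis $i$. Fubini's theorem and Markov's inequality give
$$\operatorname{vol}\{|\partial_ig_w|>\epsilon\}\le\operatorname{vol}\{|g_w|>\delta\}+CN\delta/\epsilon,$$
where $C$ depends only on the box. Let $\nu\to\infty$ and then $\delta\to0$. The derivatives, set to zero where undefined, form another tame family, so the argument can be repeated. ∎

**Proof of Lemma 3.1.** Order the pairs $h$ by position and then by head. Put
$$N_h(q,x)=\sum_{t<T}e^{\langle q,k_t^h(x)\rangle}(1,v_t^h(x)).$$
The output of head $h$ is determined by $z_h=N_h(q_h,x)$, its query $q_h$, and keys and values within the suffix. For fixed $c$, induction therefore gives $q_h=\psi_h(z_{<h})$ and $G=\psi(z)$, with all these maps $C^2$ near the base point. Define
$$\Lambda(x,z)=\psi(z)+\sum_h\big\langle\mu_h,\ N_h(\psi_h(z_{<h}),x)-z_h\big\rangle.$$
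The equation $\partial\Lambda/\partial z_h=0$ at the base point determines $\mu_h$ from later multipliers. Choose all multipliers in this way.

We have $G(x,c)=\Lambda(x,z(x))$. With $J=\partial z/\partial x$, it follows that
$$\nabla^2G=\Lambda_{xx}+\Lambda_{xz}J+J^\top(\Lambda_{zx}+\Lambda_{zz}J).$$
The first summand is the first term of (1). The matrix $J$ has $\sum_h(d_h+1)\le2\rho S$ rows, so the rest has rank at most $4\rho S$.

For general tame maps, partition the domain of each map by (O1). Classify prefixes by the piece containing the argument of each map during the computation. There are finitely many classes, all tame, so almost every prefix is interior to its class by (O2). Near such a prefix, replace each map by a local $C^2$ extension from the relevant submanifold. This changes neither the cache nor the output, and the smooth case applies. ∎

**Proof of Lemma 3.3.** The function
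$$\Omega(\theta,x,c_1,\dots,c_Q)=\Phi\big(H[F_\theta](x,c_1),\dots,H[F_\theta](x,c_Q)\big)$$
is analytic and nonzero at the witness. For almost every $\theta$, it is therefore nonzero at the witness inputs. For such $\theta$, it cannot vanish on any nonempty open set of tuples $(x,c_1,\dots,c_Q)$.

Suppose $G_{w_\nu}\to F_\theta$ uniformly on a product $\mathcal X\times\mathcal C$ of bounded open boxes. Fix any $c_1,\dots,c_Q\in\mathcal C$. By Lemma A.1, along a subsequence the Hessians of $G_{w_\nu}(\cdot,c_i)$ converge almost everywhere to those of $F_\theta(\cdot,c_i)$. By Lemma 3.1, the former satisfy $\Phi$ almost everywhere. Continuity now gives $\Omega=0$ on $\mathcal X\times\mathcal C^Q$, a contradiction. ∎

## B Proof of the Rigidity Lemma

The compressible families form the image of a complex polynomial map. The Zariski and Euclidean closures of such an image coincide (Mumford, 1976). Suppose, then, that for every $Q$ the family in Lemma 5.3 is a limit of compressible families.

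For $w=(M_1,\dots,M_m,V)$, let $\mathcal Y_w$ be the set of matrices of the form (2). Define
$$\Delta_w(\alpha)=\sum_\kappa\operatorname{dist}\big(E_\kappa(\alpha),\mathcal Y_w\big).$$
In real coordinates this is semialgebraic in $(w,\alpha)$. Our assumption gives a sequence $w_\nu$ with $\Delta_{w_\nu}(\alpha^{(\tau)})\to0$ for every positive integer $\tau$.

**Step 1: Convergence on an open set.** The functions $\Delta_w$ have a common Lipschitz constant and vanish at zero. Along a subsequence, they converge locally uniformly to a continuous function $\Delta$.

The graph of each $\Delta_w$ lies in the zero set of a nonzero polynomial of degree bounded independently of $w$. To see this, describe the graphs by one quantifier-free formula. For fixed $w$, multiply those polynomials in the formula that are not identically zero. The product vanishes on the graph, since the graph has empty interior.

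Normalize these polynomials and pass to a convergent subsequence. We obtain $p\ne0$ with $p(\alpha,\Delta(\alpha))=0$ for all $\alpha$. Write $p(\alpha,z)=z^kp_1(\alpha,z)$, where $p_1(\cdot,0)\ne0$.

By unique factorization, distinct monomials in $\alpha^{(\tau)}$ have distinct growth rates. Hence $p_1(\alpha^{(\tau)},0)\ne0$ for some positive integer $\tau$. Since $\Delta(\alpha^{(\tau)})=0$, continuity shows that $p_1(\alpha,\Delta(\alpha))\ne0$ on a box around this point. On that box, $\Delta=0$.

**Step 2: Differentiation.** By (O4), choose decompositions
$$E_\kappa(\alpha)=\sum_i\zeta_{\kappa,i}(\alpha)M_i+Y_\kappa(\alpha)V+R_\kappa(\alpha)+\Xi_\kappa(\alpha),\tag{4}$$
semialgebraically in $(w,\epsilon,\alpha)$, with $\operatorname{rank}R_\kappa\le r$ and $\|\Xi_\kappa\|\le\Delta_w(\alpha)+\epsilon$. Take $(w,\epsilon)=(w_\nu,1/\nu)$.

By Lemma A.1, the derivatives of the $\Xi_\kappa$ tend to zero in measure on the box. By (O1) and (O2), we can choose points $\alpha_\nu$ at which these derivatives tend to zero, and near which all terms of (4) are $C^1$ and each $R_\kappa$ has constant rank. At $\alpha_\nu$, set
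$$\mathcal A_\nu=\ker V\cap\bigcap_\kappa\ker R_\kappa,\qquad \mathcal B_\nu=\bigcap_\kappa\ker R_\kappa^\top.$$
Their codimensions are at most $m+Kr$ and $Kr$.

For $a\in\mathcal A_\nu$ and $\beta\in\mathcal B_\nu$, we have $\beta^\top(\partial_jR_\kappa)a=0$. Indeed, extend $a$ to a $C^1$ section of $\ker R_\kappa$ and differentiate $R_\kappa a=0$. Differentiating (4) in $\alpha_j$ therefore gives
$$\beta_ja_{j\kappa}=\sum_{i=1}^m(\partial_j\zeta_{\kappa,i})\,\beta^\top M_ia+o(1)\|\beta\|\|a\|.\tag{5}$$

**Step 3: Counting.** Pass to a subsequence on which orthonormal bases of $\mathcal A_\nu$ and $\mathcal B_\nu$ converge, with limiting spans $\mathcal A$ and $\mathcal B$. At most $Kr$ coordinates vanish identically on $\mathcal B$. Thus some $\beta\in\mathcal B$ has at most $Kr$ zero coordinates.

By (5), the map $a\mapsto(\beta_ja_{j\kappa})_{j,\kappa}$ on $\mathcal A$ is a limit of maps of rank at most $m$. It therefore has rank at most $m$. Its kernel has dimension at most $K^2r$. Consequently,
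$$nK-m-Kr\le\dim\mathcal A\le m+K^2r,$$
contradicting $2m+2K^2r<nK$. ∎

## C Hard Auxiliary Models

**Notation.** Choose $z_*>0$ with $\sigma(z_*)=1$. The instruction $v\mathrel{+}=g\cdot w$ denotes a hidden unit whose $W_1$ row reads $z_*g$, whose $W_2$ row reads $w$, and whose $W_3$ column writes to $v$. It adds $\sigma(z_*g)w$, which equals $gw$ for $g\in\{0,1\}$. A *probe* $v\mathrel{+}=g\cdot0$ has a zero $W_2$ row. The instruction $v\mathrel{+}=\operatorname{Attn}(q,k,w)$ denotes a head with the indicated query, key and value. The output coordinate is called $\mathsf{out}$. Unspecified weights and token coordinates are zero.

Call a run *quiet* if every attention value and every vector $W_2h_t$ is zero. In a quiet run, no layer changes the tokens. The gradients for $W_O,W_3,W_Q,W_K,W_1$ vanish. The remaining gradient is
$$\sum_t\delta_te_t^\top,\tag{6}$$
where $\delta_t$ lists the derivatives of $f$ with respect to $W_Vh_t$ and $W_2h_t$ in all layers.

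### C.1 Proof of Lemma 4.1

Use eight coordinates $\mathsf{out},\mathsf{one},\mathsf{key},\mathsf{gate},\mathsf{test},\mathsf{qry},X,X'$ and the following four layers.

1. The probe $\mathsf{out}\mathrel{+}=\mathsf{one}\cdot0$.
2. $\mathsf{qry}\mathrel{+}=\mathsf{gate}\cdot\mathsf{out}$.
3. $X\mathrel{+}=\operatorname{Attn}(\mathsf{qry},\mathsf{key},\mathsf{out})$.
4. $X'\mathrel{+}=\operatorname{Attn}(0,0,X)$. For $F^{\rm cont}$ only, this is followed by $\mathsf{out}\mathrel{+}=\mathsf{test}\cdot X'$.

The prefix has $n_0$ zero tokens, then $n$ tokens with $\mathsf{key}=a_i$, and then $n$ tokens with $\mathsf{one}=1$ and $\sigma(z_*\mathsf{gate})=b_j$. This is smooth in $b$, since $\sigma$ is a diffeomorphism of $(0,\infty)$. The token $e_T$ has $\mathsf{one}=1$.

**First step.** The run is quiet and $f=0$. Since $\mathsf{test}=0$ at position $T$, only the probe at that position contributes to (6). The update makes its $W_2$ row read $\tau\cdot\mathsf{one}$ and changes nothing else.

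Under $\theta_1$, layer 1 sets $\mathsf{out}=\tau\cdot\mathsf{one}$. The token containing $b_j$ then has query $\tau b_j$. It sees $j$ tokens with value $\tau$ and key zero, and all other values it sees are zero. Hence it receives $X=\tau j/Z_j$. At every other position the query is zero, so $X$ does not depend on $a,b$.

**Continuation.** Give $e'$ the coordinate $\mathsf{test}=1$. Its output is the average of $X$ over all positions. This proves the claim with $\chi=\tau/(T+1)$.

**Second step.** Now omit the last unit. We have $f_{\theta_1}(\xi)=\tau$, so the second update is $(1-\eta)\tau\nabla f_{\theta_1}(\xi)$.

The coordinates $\mathsf{qry},X,X'$ do not influence the output. Thus all $W_Q,W_K,W_V$ and the input rows of the unit in layer 2 remain unchanged. The probe's input rows remain multiples of $e_T$, and unused units and heads remain zero. In layer 4, $W_O$ acquires a connection from the head to $\mathsf{out}$ with coefficient $(1-\eta)\tau X'_T$, where $X'_T$ is computed in the training run under $\theta_1$.

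Give $e'$ the coordinate $X=1$. On this token, the hidden units of layers 1 and 2 and the value in layer 3 are zero. The head in layer 4 returns $1$. Hence $F^{\rm two}=(1-\eta)\tau X'_T$, which proves the claim with $\chi=(1-\eta)\tau^2/T$. ∎

### C.2 Proof of Lemma 5.4

**Coordinates.** The input registers are:

- $\mathsf{data}\in\mathbb R^d$ and a scalar $\mathsf{one}$;
- selectors $p,p',p''\in\mathbb R^d$ and $u,u',u''\in\mathbb R^\lambda$;
- queries and keys $q,k\in\mathbb R^{d+3}$ and $q',k'\in\mathbb R^2$.

The working registers, initially zero, are $\mathsf{out}$, $C,C',C''\in\mathbb R^\lambda$ and $X,X',X''\in\mathbb R^d$. There are $9d+6\lambda+12$ coordinates in total.

**Weights.** Use the following $4\lambda+3$ layers.

1. For each $\ell\in[\lambda]$, one layer with the probes $C_\ell\mathrel{+}=p_i\cdot0$ for $i\in[d]$.
2. One layer with $\mathsf{out}\mathrel{+}=u_\ell\cdot C_\ell$ for all $\ell$.
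3. One layer with $C'_{\ell'}\mathrel{+}=u'_{\ell'}\cdot\mathsf{out}$ for all $\ell'$.
4. For each $\ell'\in[\lambda]$, three layers:
   - $X_i\mathrel{+}=p'_i\cdot C'_{\ell'}$ for all $i$.
   - $X'\mathrel{+}=\operatorname{Attn}(q,k,X)$.
   - $X''\mathrel{+}=\operatorname{Attn}(q',k',X')$, followed by $C''_{\ell'}\mathrel{+}=p''_i\cdot X''_i$ for all $i$. The same MLP clears each coordinate $v$ of $X,X',X''$ by $v\mathrel{+}=\mathsf{one}\cdot(-v)$.
5. One layer with $\mathsf{out}\mathrel{+}=u''_{\ell'}\cdot C''_{\ell'}$ for all $\ell'$.

Each MLP uses at most $\max\{4d,\lambda\}\le D$ units.

**Tokens.** Write $\mathbf 1_i$ for a standard basis vector. Every training token has $\mathsf{one}=1$.

First come the *source* tokens, one for each $(j,g,\ell,i,\ell',i')$ with $j\in[n]$, $g\in\{0,\dots,d\}$, $\ell,\ell'\in[\lambda]$ and $i,i'\in[d]$. They have
$$u=\mathbf 1_\ell,\quad p=\mathbf 1_i,\quad u'=\mathbf 1_{\ell'},\quad p'=\mathbf 1_{i'},\quad k=(j,j^2,\mathbf 1_g).$$
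Their data are free variables when $g\ge1$ and zero when $g=0$.

Next come $n$ *relay* tokens. With $b_{j0}=1-\sum_{g\ge1}b_{jg}$, relay $j$ has
$$q=(2\gamma j,-\gamma,\log b_{j0},\dots,\log b_{jd}),\qquad k'=(1,\omega_j).$$

Index $[K]$ by tuples $\kappa=(\ell,i,\ell',i',\iota)$ with $\iota\in[d]$. In the suffix for $\kappa$:

- $e_T$ has $q'=(\gamma,\tau)$, $u''=\mathbf 1_{\ell'}$ and $p''=\mathbf 1_{i'}$;
- $e'$ has $u=\mathbf 1_\ell$, $p=\mathbf 1_i$ and $\mathsf{data}=\mathbf 1_\iota$.

There are $n(d+1)\lambda^2d^2+n+1\le4nK$ training tokens. Pad at the front to length $T$.

**Attention weights.** Let $\Pi,\Pi'$ be the two attention matrices in stage 4. Relay $j$ gives a source in group $(j',g)$ the score
$$\gamma\big(j^2-(j-j')^2\big)+\log b_{jg},$$
and gives other tokens score zero. Position $T$ gives relay $j$ the score $\gamma+\tau\omega_j$, and other tokens score zero. Each group contains $\lambda^2d^2$ sources. For a source $t$ in group $(j,g)$, it follows that
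$$\pi_t:=(\Pi'\Pi)_{Tt}\longrightarrow\frac{\operatorname{softmax}_j(\tau\omega)\,b_{jg}}{\lambda^2d^2}\qquad(\gamma\to\infty),\tag{7}$$
together with its derivatives in $b$.

**The gradient step.** Both runs, on $\xi$ and on $e'$, are quiet with output zero. Let $\delta_t$ and $\delta'$ be their vectors in (6). These do not depend on the data, which no nonzero weight reads. Since $\theta_1=\theta^*+\eta y\nabla f(\xi)$,
$$F^{\rm fresh}=\eta y\sum_t\langle\delta_t,\delta'\rangle\langle e_t,e'\rangle+O(y^2).\tag{8}$$
By analyticity, this expansion may be differentiated in the inputs.

The test token has $u''=0$, so stages 3–5 contribute nothing to $\delta'$. Exactly two entries of $\delta'$ are nonzero, and both equal $1$. They belong to probe $(\ell,i)$ and to unit $\ell$ of stage 2.

For a source $t$, the derivative of $f(\xi)$ with respect to $\mathsf{out}_t$ after stage 2 is $u'_{t,\ell'}p'_{t,i'}\pi_t$. Indeed, position $T$ reads only coordinate $i'$ of round $\ell'$ in stage 4. Hence
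$$\langle\delta_t,\delta'\rangle=u_{t,\ell}(1+p_{t,i})\,u'_{t,\ell'}p'_{t,i'}\,\pi_t.$$
The part of $\langle e_t,e'\rangle$ that depends on the data is $\mathsf{data}_{t,\iota}$. Define
$$a_{jg\kappa}=\sum_{\hat\imath=1}^d\big(1+[\hat\imath=i]\big)\,\mathsf{data}(j,g,\ell,\hat\imath,\ell',i')_\iota.$$
This is an invertible linear change of variables, since the identity plus the all-ones matrix is invertible. Substituting (7) into (8) proves (3). ∎

## D Proof of Theorem 5.5

Use Lemma 5.4 with $\lambda=\lceil L/24\rceil$, $d=\lfloor D/20\rfloor$, $n=\lambda d$, $T=4nK$ and $\tau=0$. Keep all variables $a,b$. Stack the mixed Hessians for the $K$ suffixes into a square matrix of order $ndK$.

**The simulator's matrix is singular.** Apply Lemma 5.2 with $\rho=3$. The kernel contains the common kernel of $V$, all $M_i$ and all $R_c$. Since $n^2d=K$, the rank is at most
$$2nS+2nS\cdot nd+12KS\le16KS.$$
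This is less than $ndK$ when $S<\lambda d^2/16$, and $\lambda d^2=\Omega(LD^2)$.

**The target's matrix is far from singular.** Multiply it by $n\lambda^2d^2/(\eta y)$. By (3), the result tends to the identity.

We quantify this convergence, allowing constants to depend on $L$ and $\eta$. The error in (7) and its derivatives in $b$ is $D^{O(1)}e^{-\gamma}$. Derivatives of $\sigma$ and softmax of each fixed positive order are bounded. Thus every derivative of $F^{\rm fresh}$ of fixed order is $D^{O(1)}$ on polynomially bounded inputs. In particular, the mixed Hessian of the remainder in (8) is $D^{O(1)}y^2$.

We can therefore choose $\gamma=O(\log D)$ and then $y=D^{-O(1)}$ so that the rescaled matrix is within $1/2$ of the identity in operator norm.

**From derivatives to values.** The matrices $A,B$ have polynomial norm. Hence, at one of the $K$ inputs, some second partial derivative of $g=G-F^{\rm fresh}$ has magnitude at least $\delta=D^{-O(1)}$, where we may take $\delta\le1$.

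Take $C$ large enough that the input cube contains the ball of radius $2$ around each of these inputs. On these balls, the third derivatives of $g$ are bounded by $\Theta'=\Theta+D^{O(1)}$. If $|g|\le\epsilon$ there, a second difference with step $h\le1$ gives
$$\delta\le4\epsilon/h^2+2\Theta'h.$$
Choosing $h=\delta/(4\Theta')$ yields $\epsilon\ge\delta^3/(128\Theta'^2)$. This is at least $D^{-C}\Theta^{-2}$ for large enough $C$. ∎

## E Proof of Proposition 6.1

**A primitive.** Suppose each position holds vectors of dimension $O(D)$. We show how to approximate
$$\sum_se^{\langle q_t,k_s\rangle}\langle g_t,u_s\rangle v_s\tag{9}$$
at every position with size $O(D)$. The sum may range over $s\le t$, over $s\ge t$, or over all positions.

First omit the factor $\langle g_t,u_s\rangle$. Broadcast $k_1$ with a uniform head. Append to each value the indicator of $s=1$. The extra output coordinate is $e^{\langle q_t,k_1\rangle}/Z_t$, which reveals the softmax denominator $Z_t$ and hence the unnormalized sum. For $s\ge t$, subtract the causal sum from the full sum and add the diagonal term.

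Now repeat this with query $(q_t,\delta g_t)$ and key $(k_s,u_s)$. The difference quotient in $\delta$ tends to (9), uniformly on bounded sets. Positions can be excluded by setting $u_s=0$.

**Attention layers.** The forward pass consists of instances of (9). Let $\Pi_{ts}=e^{\langle q_t,k_s\rangle}/Z_t$, let $o_t$ be the attention output, and let $g_t$ be the loss gradient with respect to $o_t$. The gradients with respect to values, queries and keys are
$$\bar v_s=\sum_{t\ge s}\Pi_{ts}g_t,\qquad
\bar q_t=\sum_{s\le t}\Pi_{ts}\langle g_t,v_s-o_t\rangle k_s,\qquad
\bar k_s=\sum_{t\ge s}\Pi_{ts}\langle g_t,v_s-o_t\rangle q_t.$$
Each is an instance of (9), because $1/Z_t$ is known at position $t$ and
$$\langle g_t,v_s-o_t\rangle=\big\langle(g_t,-\langle g_t,o_t\rangle),(v_s,1)\big\rangle.$$

**Updated linear layers.** After $i$ steps, each weight matrix has the form
$$W^{(i)}=W^{(0)}-\eta\sum_{i'<i}\sum_{s\le T}\delta_s^{(i')}\big(h_s^{(i')}\big)^\top.$$
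Here $h_s^{(i')}$ is its input and $\delta_s^{(i')}$ is the loss gradient at its output in step $i'$. Both remain available in the state of position $s$. Multiplication by $W^{(i)}$ or its transpose therefore takes $i$ instances of (9) with zero queries, together with a token-wise multiplication by the initial matrix.

The label is broadcast by one unmasked head, and all remaining operations are token-wise. The $N$ steps and the final evaluation use $O(N^2L)$ primitives, for total size $O(N^2LD)$. Every exact operation is continuous and every approximation converges locally uniformly. The output therefore converges uniformly on bounded sets as $\delta\to0$. ∎
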